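# A short convergence proof for a linesearch-based derivative-free method in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Fasano, Liuzzi, Lucidi and Rinaldi for their exact penalty method DFN$_{con}$, which minimizes a Lipschitz function subject to Lipschitz inequalities and finite bounds. Suppose that the Mangasarian–Fromovitz condition holds on the closure of the infeasible part of the box. Then, for every sufficiently small penalty parameter, a limit point is a KKT point whenever the search directions used near it accumulate on the whole unit sphere. We first obtain Clarke–Jahn stationarity of such points for bound-constrained problems, with no analysis of projected directions. We then derive feasibility and the multipliers from one scalar inequality, with no calculus of generalized gradients and no minimax theorem.

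*Key words:* Derivative-free optimization, Lipschitz optimization, Exact penalty functions, Clarke–Jahn stationarity

## 1. Introduction

We are concerned with the problem

$$
\begin{array}{ll}\min & f(x)\\ s.t. & g(x)\le 0,\\ & x\in X=\{x\in\mathbb R^n: l\le x\le u\},\end{array}\tag{1}
$$

where $l<u$ are vectors in $\mathbb R^n$, the functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are Lipschitz continuous, and only function values are available.

Dense sets of search directions are used for nonsmooth problems in [1], and are combined with sufficient decrease in [13]; see [7] for a survey. In the report [8], later published in revised form as [9], Fasano, Liuzzi, Lucidi and Rinaldi combine such directions with a projected linesearch and an exact penalty function in the tradition of [5]. Their main result [8, Proposition 4.7] is the stationarity for (1) of the limit points of the resulting algorithm. The later analyses of this scheme that we know keep the structure of their proof. The projection lemma reappears in [3, Lemma 8] and [11, Lemma 3.5], and [11] also adapts the penalty argument.

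In the first part of this paper we treat bound constraints. As in [8], the starting point is a step that the linesearch has rejected. In [8], componentwise case distinctions then show that the projected directions converge. We do not form these directions. A short step along the *limit* direction stays in the box, so nonexpansiveness of the projection gives the required estimate in one line. Moreover, a single recursion shows that all the stepsizes vanish, with no splitting into successful and unsuccessful iterations.

In the second part we treat the nonlinear constraints. The proof in [8, Appendix B] uses the sum and maximum rules for generalized gradients, limits of subgradients and of their weights, and an exchange of quantifiers of minimax type. We use instead one inequality between directional derivatives. A finite cover turns it into feasibility, and each multiplier is then defined as a supremum.

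The result is Theorem 4.4. It has the algorithm and the notion of stationarity of [8], including the arbitrary improving step at the end of each iteration and a penalty threshold that depends only on the problem. Two hypotheses printed in [8] need correction for the theorem to have content:

- The density assumption, read literally, is never satisfied. We use a weaker one, imposed at the limit point under study.
- The constraint qualification is stated in [8] at infeasible points, but is applied there at their limits. We assume it at these limits too, since otherwise the theorem fails.

Appendix A justifies both statements. Corollary 4.5 gives conditions, checkable in advance, under which *every* limit point is stationary.

Several ingredients have precedents. The Lipschitz comparison of nearby directions is standard [1, Proposition 3.9]. Composing the objective with a projection is the basis of [10], and tentative steps are controlled through the decrease of the objective in [2]. Excluding infeasible stationary points by a uniform rate of descent is a familiar idea in exact penalization [6, Section 4]. Lemma 4.2 is a special case of the minimax theorem, which we prove directly by the one-dimensional extension argument of Helly, Hahn and Banach. Cyclically dense directions come from [12].

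Section 2 collects definitions. Sections 3 and 4 contain the two parts of the proof, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $a^+=\max\{0,a\}$, and $\mathcal F=\{x\in X:g(x)\le0\}$. The orthogonal projection onto $X$ is denoted by $P$; it satisfies $\|P(x)-P(y)\|\le\|x-y\|$.

## 2. Preliminary results

The cone of feasible directions at $x\in X$ is the convex cone

$$
D(x)=\{d\in\mathbb R^n:\ d_i\ge0\text{ if }x_i=l_i,\quad d_i\le 0\text{ if }x_i=u_i\}.
$$

**Lemma 2.1.** *Let $x\in X$ and $d\in D(x)$. There is $r>0$ such that $y+td\in X$ whenever $y\in X$, $\|y-x\|<r$ and $0<t<r$. In particular, $d\in D(y)$ for these $y$.*

**Proof.** A move along $d$ approaches only bounds that are inactive at $x$, and near $x$ their slacks are bounded away from zero. □

For a Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$, the Clarke derivative is

$$
\varphi^{Cl}(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t}.
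$$

For $x\in X$ and $d\in D(x)$, the Clarke–Jahn derivative $\varphi^\circ(x;d)$ is the same upper limit restricted to $y\in X$ and $y+td\in X$. Thus $\varphi^\circ\le\varphi^{Cl}$. The point $x$ is *Clarke–Jahn stationary* for $\varphi$ if $\varphi^\circ(x;d)\ge0$ for all $d\in D(x)$.

We quote only the following basic facts [4, Propositions 2.1.1 and 2.1.2]. The function $\varphi^{Cl}(x;d)$ is upper semicontinuous in $x$. It is sublinear in $d$, that is, positively homogeneous and subadditive. Finally, the generalized gradient satisfies

$$
\varphi^{Cl}(x;d)=\max\{\xi^\top d:\xi\in\partial\varphi(x)\}.\tag{2}
$$

Formula (2) serves only to match our statements with those of [8].

**Definition 2.2.** *Given points $x_k\in X$ and unit vectors $d_k$, we call $\bar x$ a* densely sampled limit point *if $(\bar x,d)$ is a limit point of $\{(x_k,d_k)\}$ for every unit vector $d$.*

## 3. The bound-constrained case

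In this section we minimize over $X$ a function $\varphi$ with Lipschitz constant $L$.

### 3.1. The algorithms

We recall the methods of [8]. Fix $\gamma,\eta>0$ and $\theta,\delta\in(0,1)$. A step $t>0$ from $y\in X$ along a unit vector $p$ is *acceptable* if

$$
\varphi(P(y+tp))\le\varphi(y)-\gamma t^2 .
$$

> **Projected search** from $y$ along $p$, with tentative step $\tilde\alpha>0$.
>
> 1. If $\tilde\alpha$ is acceptable along $p$, go to 2. Otherwise, if it is acceptable along $-p$, replace $p$ by $-p$ and go to 2. Otherwise stay at $y$, and return the step $\alpha=0$ and the new tentative step $\theta\tilde\alpha$.
> 2. Set $\alpha=\tilde\alpha$. While $\alpha/\delta$ is acceptable along $p$, replace $\alpha$ by $\alpha/\delta$.
> 3. Move to $P(y+\alpha p)$. Return the step $\alpha$, which is also the new tentative step.

A *coordinate search* is the same procedure along a signed coordinate vector, with one change. Each step is truncated, before being tested, to the largest step that stays in $X$. A zero step is not acceptable, and the expansion stops once the largest step has been accepted.

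Both searches terminate, because acceptable steps satisfy $\gamma t^2\le\max_X\varphi-\min_X\varphi$.

> **Algorithm CS-DFN.** The data are $x_0\in X$, positive tentative steps $\tilde\alpha_0,\tilde\alpha_0^1,\dots,\tilde\alpha_0^n$, and unit vectors $d_0,d_1,\dots$. For $k=0,1,\dots$:
>
> (a) Starting at $x_k$, search along the $n$ coordinates in turn, each with its last successful sign (initially positive). The $i$th search uses $\tilde\alpha_k^i$ and returns $\alpha_k^i$ and $\tilde\alpha_{k+1}^i$. Let $y_k$ be the point reached.
>
> (b) If $\max_i\{\alpha_k^i,\tilde\alpha_k^i\}\le\eta$, run the projected search from $y_k$ along $d_k$. It uses $\tilde\alpha_k$ and returns $\alpha_k$ and $\tilde\alpha_{k+1}$. Otherwise stay at $y_k$, with $\alpha_k=0$ and $\tilde\alpha_{k+1}=\tilde\alpha_k$. Let $z_k$ be the point reached.
>
> (c) Choose any $x_{k+1}\in X$ with $\varphi(x_{k+1})\le\varphi(z_k)$.

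Algorithm DFN$_{simple}$ omits (a), sets $y_k=x_k$, and always runs the projected search.

### 3.2. Convergence

**Lemma 3.1.** *In both algorithms, all returned and tentative steps tend to zero, and the projected search is run for all large $k$.*

**Proof.** The values $\varphi(x_k)$ are nonincreasing and bounded below, so

$$
\sigma_k=\sqrt{(\varphi(x_k)-\varphi(x_{k+1}))/\gamma}\ \to\ 0 .
$$

No move increases $\varphi$, so every step returned in iteration $k$ is at most $\sigma_k$. Hence the tentative step $a_k$ of any search run in that iteration satisfies

$$
a_{k+1}\le\theta a_k+\sigma_k .
$$

If this holds for all large $k$, then $a_k\le\theta^{k-j}a_j+(1-\theta)^{-1}\sup_{i\ge j}\sigma_i$ for large $j$ and all $k\ge j$, so $a_k\to0$. This applies to each coordinate search. The test in (b) is therefore passed for all large $k$, and so it applies to the projected search too. □

**Proposition 3.2.** *Every densely sampled limit point $\bar x$ of DFN$_{simple}$ or CS-DFN is Clarke–Jahn stationary for $\varphi$.*

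**Proof.** For large $k$, the projected search rejects some step $t_k>0$ along $+d_k$. Namely, $t_k=\tilde\alpha_k$ if its first trial fails, and $t_k=\alpha_k/\delta$ otherwise. By Lemma 3.1, $t_k\to0$ and $y_k-x_k\to0$.

Let $d\in D(\bar x)$ be a unit vector, and pass to a subsequence with $(y_k,d_k)\to(\bar x,d)$. By Lemma 2.1, the point $y_k+t_kd$ eventually lies in $X$, so it is fixed by $P$. Since $\varphi\circ P$ is $L$-Lipschitz and $t_k$ was rejected,

$$
\varphi(y_k+t_kd)\ \ge\ \varphi(P(y_k+t_kd_k))-Lt_k\|d_k-d\|\ >\ \varphi(y_k)-\gamma t_k^2-Lt_k\|d_k-d\| .
$$

Subtracting $\varphi(y_k)$, dividing by $t_k$ and letting $k\to\infty$ gives $\varphi^\circ(\bar x;d)\ge0$. Positive homogeneity extends this to all of $D(\bar x)$. □

## 4. The nonlinearly constrained case

We now return to problem (1).

### 4.1. The assumption and a multiplier lemma

**Assumption 1 (MFCQ).** *For every $x$ in the closure of $X\setminus\mathcal F$, there is $d\in D(x)$ such that $g_i^{Cl}(x;d)<0$ for all $i$ with $g_i(x)\ge0$.*

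By (2), the inequality says that $\xi^\top d<0$ for all $\xi\in\partial g_i(x)$.

**Definition 4.1.** *A point $x$ is* stationary *for (1) if $x\in\mathcal F$ and there are $\lambda_1,\dots,\lambda_m\ge0$ with $\lambda_ig_i(x)=0$ for all $i$ and*

$$
f^{Cl}(x;d)+\sum_{i=1}^m\lambda_i\,g_i^{Cl}(x;d)\ge0\qquad\text{for all }d\in D(x).\tag{3}
$$

By (2), the left side of (3) is the maximum of $\xi^\top d$ over $\xi\in\partial f(x)+\sum_i\lambda_i\partial g_i(x)$. So this is the KKT condition of [8, Definition 4.3], with feasibility made explicit.

**Lemma 4.2.** *Let $p,q_1,\dots,q_s:\mathbb R^n\to\mathbb R$ be sublinear, and suppose that $p+\sum_iq_i^+\ge0$ on a convex cone $D$. Then there are $\mu_1,\dots,\mu_s\in[0,1]$ such that $p+\sum_i\mu_iq_i\ge0$ on $D$.*

**Proof.** Sums, positive parts and nonnegative multiples of sublinear functions are sublinear. We may therefore replace the terms $q_i^+$ one at a time, absorbing all the others into $p$. So suppose that $p+q^+\ge0$ on $D$, and put

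$$
\mu=\sup\big(\{0\}\cup\{-p(a):a\in D,\ q(a)=1\}\big).
$$

The hypothesis gives $\mu\le1$. By homogeneity, it suffices to check $p(d)+\mu q(d)\ge0$ for $d\in D$ with $q(d)\in\{1,0,-1\}$. The first case is the definition of $\mu$, and the second is the hypothesis.

If $q(d)=-1$, the hypothesis gives $p(d)\ge0$. Also, every $a\in D$ with $q(a)=1$ satisfies $q(a+d)\le0$, whence $0\le p(a+d)\le p(a)+p(d)$. Thus $p(d)\ge\mu$, as required. □

### 4.2. The penalty function

For $\varepsilon>0$, consider the Lipschitz function

$$
Z_\varepsilon(x)=f(x)+\frac1\varepsilon\sum_{i=1}^m g_i(x)^+ .
$$

**Proposition 4.3.** *Under Assumption 1, there is $\varepsilon^\star>0$ such that, for all $\varepsilon\in(0,\varepsilon^\star]$, every Clarke–Jahn stationary point $x\in X$ of $Z_\varepsilon$ is stationary for (1).*

**Proof.** *The threshold.* For $d\in\mathbb R^n$, let

$$
U_d=\{y\in X:\ d\in D(y),\text{ and for each }i\text{ either }g_i(y)<0\text{ or }g_i^{Cl}(y;d)<-1\}.
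$$

These sets are open in $X$, by Lemma 2.1 and upper semicontinuity. Rescaling the directions in Assumption 1 shows that they cover the closure of $X\setminus\mathcal F$, which is compact. Take a finite subcover $U_{d^1},\dots,U_{d^N}$. Choose $\varepsilon^\star>0$ with $\varepsilon^\star L_f\|d^j\|\le1$ for all $j$, where $L_f$ is a Lipschitz constant of $f$.

*The basic inequality.* Let $\varepsilon\le\varepsilon^\star$, and let $x$ be Clarke–Jahn stationary for $Z_\varepsilon$. Near $x$, the function $g_i^+$ equals $g_i$ if $g_i(x)>0$, and vanishes if $g_i(x)<0$. If $g_i(x)=0$, we bound its difference quotients using $a^+-b^+\le(a-b)^+$. Taking upper limits gives, for all $d\in D(x)$,

$$
0\ \le\ \varepsilon Z_\varepsilon^\circ(x;d)\ \le\ \varepsilon f^{Cl}(x;d)+\sum_{i:\,g_i(x)>0}g_i^{Cl}(x;d)+\sum_{i:\,g_i(x)=0}g_i^{Cl}(x;d)^+ .\tag{4}
$$

*Feasibility.* If $x\notin\mathcal F$, then $x\in U_{d^j}$ for some $j$. Take $d=d^j$ in (4). On the right, the first term is at most $1$, the first sum is nonempty and hence less than $-1$, and the second sum is zero. This is a contradiction, so $x\in\mathcal F$.

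*Multipliers.* The first sum in (4) is now empty. Apply Lemma 4.2 on $D(x)$, with $p=\varepsilon f^{Cl}(x;\cdot)$ and with $q_i=g_i^{Cl}(x;\cdot)$ for the indices such that $g_i(x)=0$. Setting $\lambda_i=\mu_i/\varepsilon$ for these indices, and $\lambda_i=0$ for the others, gives (3). □

### 4.3. Convergence of the derivative-free algorithm

Algorithm DFN$_{con}$ is CS-DFN applied to $\varphi=Z_\varepsilon$.

**Theorem 4.4.** *Let Assumption 1 hold. There is $\varepsilon^\star>0$, depending only on $f$, $g$ and $X$, such that, for all $\varepsilon\in(0,\varepsilon^\star]$, every densely sampled limit point of DFN$_{con}$ is stationary for problem (1).*

**Proof.** Apply Proposition 3.2 to $Z_\varepsilon$, and then Proposition 4.3. □

This completes the proof of the main theorem. We add a way to ensure that it covers all limit points. Following [12], call $\{d_k\}$ *cyclically dense* if, for every $r>0$, there is $N$ such that every block of $N$ consecutive directions comes within distance $r$ of every unit vector. For example, take a dense sequence $s_0,s_1,\dots$ in the sphere and set $d_k=s_j$, where $2^j$ is the largest power of two dividing $k+1$. Then $s_j$ recurs with period $2^{j+1}$.

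**Corollary 4.5.** *Suppose that $\{d_k\}$ is cyclically dense and that $x_{k+1}-x_k\to0$. The latter holds if $x_{k+1}=z_k$ for all $k$. Then every limit point is densely sampled. In particular, under Assumption 1 and for $\varepsilon\in(0,\varepsilon^\star]$, every limit point of such a run of DFN$_{con}$ is stationary for (1).*

**Proof.** Lemma 3.1 gives $z_k-x_k\to0$, which proves the claim about $x_{k+1}=z_k$. Now let $x_k\to\bar x$ for $k\in K$, and fix a unit vector $d$ and $r>0$. For each $k\in K$, choose $k'\in[k,k+N)$ with $\|d_{k'}-d\|\le r$. Since $N$ is fixed, $x_{k'}-x_k\to0$, so $x_{k'}\to\bar x$. As $r$ is arbitrary, $(\bar x,d)$ is a limit point of $\{(x_k,d_k)\}$. □

## 5. Conclusions

Under Assumption 1, stationarity of the densely sampled limit points of DFN$_{con}$ rests on one recursion for the stepsizes, one Lipschitz estimate at a rejected step, and inequality (4). The constraint qualification is needed only for feasibility, and generalized gradients enter only in translating the statement. Propositions 3.2 and 4.3 also give the intermediate results [8, Propositions 3.7, 3.10 and 4.6], with the hypotheses corrected as explained below.

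## A. The hypotheses printed in [8]

Nothing in this appendix is used in the proofs above.

**Density.** Assumption 1 of [8] asks that the accumulation points of $\{d_k\}_K$ be dense in the unit sphere for *every* $K$ along which $x_k$ converges. The set of accumulation points is closed, so this makes every limit point densely sampled. Our density hypothesis is therefore weaker.

Read literally, however, that assumption cannot hold. By compactness, there is an index set $K$ along which both $x_k$ and $d_k$ converge, and then $\{d_k\}_K$ has only one accumulation point. Thus the literal statement of [8, Proposition 4.7] is true vacuously.

The usual meaningful requirement is that $\{d_k\}_K$ be dense in the sphere for *some* $K$ with $x_k\to\bar x$; for $n=1$, this is to be read as both signs occurring infinitely often. It also implies Definition 2.2, since for $n\ge2$ the sphere has no isolated points.

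**Constraint qualification.** Assumption 2 of [8] is our Assumption 1 with $X\setminus\mathcal F$ in place of its closure. The proof of [8, Proposition B.1] applies it at a limit of infeasible points, although such a limit may be feasible. The later formulation [11, Assumption 4.1] imposes the condition at all points of the box outside the interior of $\{g\le0\}$. For continuous variables, it implies ours.

The closure cannot be omitted. Take

$$
X=[-1,1],\qquad f(x)=x,\qquad g(x)=\min\{x^2,4\}.
$$

The printed condition holds at every infeasible $x\in X$, with $d=-x$. For $0<\varepsilon<2$, the only Clarke–Jahn stationary point of $Z_\varepsilon(x)=x+x^2/\varepsilon$ on $X$ is $-\varepsilon/2$. Choose $d_k=(-1)^k$ and $x_{k+1}=z_k$. By Corollary 4.5, every limit point is densely sampled, so Proposition 3.2 gives $x_k\to-\varepsilon/2$. This point is infeasible. It has no multiplier either, since complementarity forces $\lambda=0$ and (3) then fails for $d=-1$.

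## References

[1] C. Audet and J.E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006.

[2] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. *Journal of Optimization Theory and Applications*, 2024.

[3] G. Chandramouli and V. Narayanan. A scaled conjugate gradient based direct search algorithm for high dimensional box constrained derivative free optimization. arXiv:1901.05215, 2019.

[4] F.H. Clarke. *Optimization and Nonsmooth Analysis*. John Wiley & Sons, New York, 1983.

[5] G. Di Pillo and F. Facchinei. Exact barrier function methods for Lipschitz programs. *Applied Mathematics and Optimization*, 32:1–31, 1995.

[6] M.V. Dolgopolik. A unifying theory of exactness of linear penalty functions. arXiv:1802.00404, 2018.

[7] K.J. Dzahini, F. Rinaldi, C.W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

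[8] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth optimization. Report R. 1, IASI-CNR, Rome, January 2013.

[9] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM Journal on Optimization*, 24(3):959–992, 2014.

[10] G. Galvan, M. Sciandrone, and S. Lucidi. A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. *Computational Optimization and Applications*, 2021.

[11] T. Giovannelli, G. Liuzzi, S. Lucidi, and F. Rinaldi. Derivative-free methods for mixed-integer nonsmooth constrained optimization. arXiv:2107.00601, 2021.

[12] E.S. Riis, M.J. Ehrhardt, G.R.W. Quispel, and C.-B. Schönlieb. A geometric integration approach to nonsmooth, nonconvex optimisation. arXiv:1807.07554, 2018.

[13] L.N. Vicente and A.L. Custódio. Analysis of direct searches for discontinuous functions. *Mathematical Programming*, 133:299–325, 2012.
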